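# Left monotonic shared information and the common part of the sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decompositions of the information that two finite random variables $X_1,X_2$ carry about a finite target $S$. Rauh, Banerjee, Olbrich, Jost and Bertschinger showed that left monotonicity of shared information excludes the Blackwell property of unique information. We show that, in a nonnegative decomposition, it excludes a much weaker property: that $X_1$ has unique information whenever it distinguishes two states of $S$ that $X_2$ cannot distinguish at all. This conflict occurs on a given pair of sources exactly when their mutual information exceeds their Gács–Körner common information. The conflict with the full Blackwell property occurs exactly when neither source is a function of the other. We also answer a question of the same authors: no nonnegative decomposition defined for all pairs has left monotonic shared and unique information. If negative synergy is allowed, the only Williams–Beer measure whose shared information and both unique informations are left monotonic is the measure $I_\wedge$ of Griffith et al.

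## I. Introduction

Let $X_1,X_2$ be two sources and $S$ a target, all with finite alphabets. A bivariate information decomposition [2] divides $I(S;X_1X_2)$ into a shared part $SI$, two unique parts $UI$ and a complementary part $CI$, subject to

$$
\begin{aligned}
I(S;X_1X_2)&=SI(S;X_1,X_2)+CI(S;X_1,X_2)+UI(S;X_1\backslash X_2)+UI(S;X_2\backslash X_1),\\
I(S;X_1)&=SI(S;X_1,X_2)+UI(S;X_1\backslash X_2),\\
I(S;X_2)&=SI(S;X_1,X_2)+UI(S;X_2\backslash X_1).
\end{aligned}\tag{1}
$$

Any choice of $SI$ determines the other three terms. Many axioms have been suggested to guide this choice; see [7] for a survey. One of them, from [4], asks that coarse-graining the target should not create shared information:

**(LM)** $\;SI(f(S);X_1,X_2)\le SI(S;X_1,X_2)$ for all functions $f$. *(left monotonicity)*

Another, the *Blackwell property* [3], asks that $UI(S;X_1\backslash X_2)$ be zero precisely when the channel $S\to X_1$ is a garbling of $S\to X_2$.

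The main theorem of Rauh, Banerjee, Olbrich, Jost and Bertschinger [1] implies that these two axioms are inconsistent. Its proof rests on a single distribution, studied further in [6], and it uses both directions of the Blackwell property. It leaves open whether one can keep the direction with the operational content, namely that a source without unique information is dispensable. It also leaves open whether a weaker channel order would help, such as those used in [9], and which sources are affected.

A second question raised in [1, Sec. V] is whether $SI$ and $UI$ can both be left monotonic. Monotonicity of $UI$ alone is attained by the measure of [3], as shown in [5]. The measure $I_\wedge$ of [10] has both monotonicities, but its synergy can be negative (see also [11]). More recently, Matthias, Makkeh, Wibral and Gutknecht [8] proved that nonnegativity, invariance under relabelling and the target chain rule are inconsistent. These three assumptions imply both monotonicities. To our knowledge, the question itself has remained open.

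This paper settles both questions, separately for every pair of sources. The answers depend on the Gács–Körner common part $C$ of $X_1$ and $X_2$.

Theorem 1 in Section III concerns nonnegative decompositions that satisfy (LM). If $I(X_1;X_2)>H(C)$, there is a three-valued target about which $X_1$ has no unique information, although $X_1$ distinguishes two of its states and $X_2$ does not. Vanishing unique information then implies neither the Blackwell order, nor the less noisy order, nor the more capable order. If $I(X_1;X_2)=H(C)$, the operational direction of the Blackwell property can be kept. Both directions can be kept if and only if one source is a function of the other.

Section IV measures the failure. Theorem 3 gives distributions on which such decompositions assign no unique information to $X_1$, although some decision problem is solved with probability nearly one using $X_1$ and nearly zero using $X_2$. In Section V, Theorem 4 characterizes $I_\wedge$, and Corollary 5 answers the question of [1]. Section VI contains two small examples.

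## II. Properties of Decompositions and of Sources

### A. Decompositions on a pair of sources

All random variables are finite, and logarithms are to base 2. Fix the distribution $P$ of $X=(X_1,X_2)$, discard letters of probability zero, and let $\Omega$ be the support of $P$. A *target* is any random variable jointly distributed with $X$.

A *decomposition on the pair* $(X_1,X_2)$ assigns a real number $SI(S)=SI(S;X_1,X_2)$ to each target, depending only on the joint distribution of $(S,X)$. The terms $UI_1(S)=UI(S;X_1\backslash X_2)$, $UI_2(S)$ and $CI(S)$ are defined by (1). The decomposition is *nonnegative* if all four terms are. A decomposition in the usual sense restricts to one on every pair. We assume neither continuity nor symmetry.

Since $UI_1(S)+CI(S)=I(S;X_1|X_2)$, every nonnegative decomposition satisfies

$$UI_1(S)=0\quad\text{whenever } S-X_2-X_1\text{ is a Markov chain.}\tag{2}$$

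### B. The Blackwell property and the discrimination property

The channel $S\to X_1$ is a *garbling* of $S\to X_2$ if a single stochastic matrix maps $P_{X_2|S=s}$ to $P_{X_1|S=s}$ for all $s$ [13]. The Blackwell property has two halves:

**(BP1)** If $S\to X_1$ is a garbling of $S\to X_2$, then $UI_1(S)=0$.

**(BP2)** If $UI_1(S)=0$, then $S\to X_1$ is a garbling of $S\to X_2$.

We introduce a weakening of (BP2):

**(D)** If there are states $s,s'$ of positive probability with $P_{X_2|S=s}=P_{X_2|S=s'}$ and $P_{X_1|S=s}\ne P_{X_1|S=s'}$, then $UI_1(S)>0$. *(discrimination property)*

Recall that $S\to X_2$ is *more capable* than $S\to X_1$ if, with the channels held fixed, $I(S;X_2)\ge I(S;X_1)$ for every input distribution. This is implied by the less noisy order, which is in turn implied by garbling [14]. In the situation of (D), the uniform input on $\{s,s'\}$ gives $I(S;X_2)=0<I(S;X_1)$. Hence a nonnegative decomposition satisfies (D) as soon as $UI_1=0$ implies any one of the three orders.

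### C. The common part

The *common part* $C$ is the finest random variable that is a function of each source [12]. The measure of Griffith, Chong, James, Ellison and Crutchfield [10] is $I_\wedge(S)=I(S;C)$.

We have $I(X_1;X_2)=H(C)+I(X_1;X_2|C)$. Following [11], we call the pair *saturable* if $I(X_1;X_2|C)=0$. For instance, a pair with full support is saturable only if its members are independent.

Equip $\mathbb R^\Omega$ with the inner product $\mathbb E[gg']$. Let $V_1,V_2,V_C$ be the subspaces of functions of $X_1,X_2,C$, so that $V_C=V_1\cap V_2$. The orthogonal projections $E_1,E_2,E_C$ onto these subspaces are the conditional expectations. Put $V_i^\circ=V_i\cap V_C^\perp$. Elements of $V_i^\circ$ have mean zero.

**Lemma 1.**

1. For all $v\in V_1^\circ$ and $u\in V_2^\circ$, there is $g\in\mathbb R^\Omega$ with $E_1g=v$ and $E_2g=u$.
2. If the pair is not saturable, there is $u\in V_2^\circ$ such that $E_1u$ is a nonzero element of $V_1^\circ$.

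*Proof.* 1) A pair $(a,b)\in V_1\oplus V_2$ is orthogonal to the range of $g\mapsto(E_1g,E_2g)$ if and only if $a+b=0$. In that case $a,b\in V_C$. The pair $(v,u)$ is orthogonal to all such $(a,b)$, so it lies in the range.

2) Since $E_CE_1=E_C$, the projection $E_1$ maps $V_2^\circ$ into $V_1^\circ$. If it vanishes on $V_2^\circ$, then $E_1=E_C$ on $V_2$. This says that $X_2$ is independent of $X_1$ given $C$. ∎

## III. Left Monotonicity and the Blackwell Property

The first lemma isolates the argument of [1, Theorem 1].

**Lemma 2.** *Consider a nonnegative decomposition that satisfies* (LM). *If $T=f(S)$, if $S-T-X_1$ is a Markov chain, and if $UI_1(T)=0$, then $UI_1(S)=0$.*

*Proof.* $I(S;X_1)\ge SI(S)\ge SI(T)=I(T;X_1)=I(S;X_1)$. ∎

The next lemma builds suitable targets on prescribed sources. It is proved in the appendix.

**Lemma 3.** *Let $v\in V_1^\circ$ and $u\in V_2^\circ$ be nonzero, and let $g$ satisfy $E_1g=v$ and $E_2g=u$. Let $0<\tau<1$ and $\pi=(1-\tau)/2$. For every sufficiently small $\varepsilon>0$, there is a target $S$ with distribution $(\pi,\pi,\tau)$ on $\{0,1,2\}$ such that, with $T=\mathbf 1\{S=0\}$ and $R=\mathbf 1\{S=2\}$:*

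- *a) $\Pr(T=1|X)=\pi(1+\varepsilon g)$;*
- *b) $S-T-X_1$ and $S-R-X_2$ are Markov chains;*
- *c) $P_{X_2|S=0}=P_{X_2|S=1}$ and $P_{X_1|S=0}\neq P_{X_1|S=1}$;*
- *d) $I(R;X_1)\le\tau I(S;X_1)$.*

*Moreover, $P_{X_1|S=s}\to P_{X_1}$ for every $s$ as $\varepsilon\to0$.*

The pattern b), c) occurs for one particular pair in [6, Example 3]. There, as in [1], it takes (BP1) to conclude that $UI_1(T)=0$. With Lemma 3, we can also arrange the chain $T-X_2-X_1$, so that nonnegativity suffices.

**Theorem 1.** *Fix a pair of sources, and consider the nonnegative decompositions on this pair that satisfy* (LM).

1. *If the pair is not saturable, none of them satisfies* (D).
2. *If the pair is saturable, $SI=I_\wedge$ is such a decomposition, and it satisfies* (BP2) *and hence* (D).
3. *If neither source is a function of the other, none of them satisfies both* (BP1) *and* (D).
4. *If one source is a function of the other, $SI=I_\wedge$ is such a decomposition, and it satisfies both* (BP1) *and* (BP2).

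*The contradictions in 1) and 3) involve only targets with at most three values.*

*Proof.* 1) Take $u$ from Lemma 1.2, and apply Lemma 3 with $g=u$ and $v=E_1u$. By a), $\Pr(T=1|X)$ is a function of $X_2$. Thus $T-X_2-X_1$, and $UI_1(T)=0$ by (2). Lemma 2 and b) give $UI_1(S)=0$. By c), this violates (D).

2) The functions $I(S;C)$ and $UI_i(S)=I(S;X_i|C)$ are nonnegative and left monotonic. By (1) and $I(X_1;X_2)=H(C)$,

$$CI(S)=I(S;C)-I(X_1;X_2)+I(X_1;X_2|S)=I(X_1;X_2|S)-H(C|S)=I(X_1;X_2|SC)\ge0 .$$

If $UI_1(S)=0$, then $S-C-X_1$. Computing $C$ from $X_2$ and then sampling from $P_{X_1|C}$ is the required garbling.

3) By assumption, there are nonzero $v_0\in V_1^\circ$ and $u\in V_2^\circ$. For small $\gamma>0$,

$$K(x_1|x_2)=P(x_1)\bigl(1+\gamma v_0(x_1)u(x_2)\bigr)$$

is a stochastic matrix. Put $v=\gamma\,\mathbb E[u^2]\,v_0$, choose $g$ by Lemma 1.1, and apply Lemma 3. By a),

$$P(x_2|T=1)=P(x_2)(1+\varepsilon u(x_2)),\qquad P(x_1|T=1)=P(x_1)(1+\varepsilon v(x_1)).$$

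Since $\mathbb E[u]=0$, the matrix $K$ maps $P_{X_2}$ to $P_{X_1}$ and $P_{X_2|T=1}$ to $P_{X_1|T=1}$. By linearity, it also maps $P_{X_2|T=0}$ to $P_{X_1|T=0}$. So (BP1) gives $UI_1(T)=0$. As before, $UI_1(S)=0$, and (D) fails.

4) The pair is saturable, so only (BP1) remains to be checked. If $X_1$ is a function of $X_2$, then $UI_1$ is identically zero. If $X_2$ is a function of $X_1$, then $0\le UI_1(S)=I(S;X_1)-I(S;X_2)$. For a garbling, this is at most zero by the data processing inequality. ∎

**Corollary 2.** *No nonnegative bivariate decomposition defined for all pairs satisfies* (LM) *and* (D). *In particular, if such a decomposition satisfies* (LM), *then $UI(S;X_1\backslash X_2)=0$ does not imply that $S\to X_2$ is more capable than $S\to X_1$.*

*Proof.* Apply Theorem 1.1 to two dependent bits with full support. ∎

Three values are the fewest possible. A function of a binary target is constant or injective, so on binary targets the decomposition of [3] satisfies (LM) as well as the Blackwell property. The sources in the counterexample of [1] are independent, hence saturable. By Theorem 1.2, no choice of targets for those sources could prove Corollary 2.

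The properties in 2) and 4) are also attained by one continuous decomposition defined for all pairs. Let $CoI(S)=I(S;X_1)-I(S;X_1|X_2)$, and consider the extractable coinformation $\max_f CoI(f(S))$ of [1]. It is left monotonic. It lies between $\max\{0,CoI(S)\}$ and $\min_iI(S;X_i)$, so it defines a nonnegative decomposition. Every nonnegative decomposition with (LM) satisfies $SI(S)\ge SI(f(S))\ge CoI(f(S))$. On saturable pairs, the extractable coinformation is therefore at most $I_\wedge$, and it inherits (BP2). If one source is a function of the other, it equals $I_\wedge$.

## IV. The Size of the Failure

One might hope that (LM) forces $UI_1$ to vanish only where garbling holds approximately. We test this against decision problems and against the decomposition of [3], which has the Blackwell property. It is defined by

$$\widetilde{UI}(S;X_1\backslash X_2)=\min_Q I_Q(S;X_1|X_2),\qquad \widetilde{SI}(S;X_1,X_2)=I(S;X_1)-\widetilde{UI}(S;X_1\backslash X_2),$$

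where $Q$ ranges over the joint distributions with the given marginals $P_{SX_1}$ and $P_{SX_2}$.

**Lemma 4.** *If $R=f(S)$ and $S-R-X_2$ is a Markov chain, then $\widetilde{SI}(S;X_1,X_2)\le I(R;X_1)$.*

*Proof.* Every admissible $Q$ satisfies $I_Q(S;X_2|R)=0$. Hence

$$I_Q(S;X_1|X_2)\ge I_Q(S;X_1|X_2R)=I_Q(S;X_1X_2|R)\ge I(S;X_1|R)=I(S;X_1)-I(R;X_1).\qquad∎$$

By d), the three-valued targets in Theorem 1 therefore satisfy $\widetilde{UI}(S;X_1\backslash X_2)\ge(1-\tau)I(S;X_1)$, where $\tau$ is as small as we like. Independent repetition turns this relative statement into an absolute one.

**Theorem 3.** *Suppose that $(X_1,X_2)$ is not saturable, and let $M,\eta>0$. For some $n$, there is a target $\mathbf S$ for the pair $(X_1^n,X_2^n)$ of $n$ independent copies with the following properties.*

1. *$UI(\mathbf S;X_1^n\backslash X_2^n)=0$ in every nonnegative decomposition on this pair that satisfies* (LM).
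2. *$I(\mathbf S;X_1^n)\ge M$ and $\widetilde{UI}(\mathbf S;X_1^n\backslash X_2^n)\ge I(\mathbf S;X_1^n)-\eta$.*
3. *There is a utility function of $\mathbf S$ and an action, with values in $\{0,1\}$, whose optimal expectation is at least $1-\eta$ for an agent who observes $X_1^n$ and at most $\eta$ for an agent who observes $X_2^n$.*

*Proof.* We may assume that $\eta\le1/2$ and $M\ge40/\eta$. Let $\tau=\eta/(M+1)$, and take $S,T,R$ as in the proof of Theorem 1.1. Write $r(s)$ for the value of $R$ at $s$, and put

$$\ell(s,x_1)=\frac{P(x_1|s)}{P(x_1|r(s))}.$$

As $\varepsilon\to0$, we have $\ell\to1$ and $I(S;X_1)\to0$. Fix $\varepsilon$ so small that $I(S;X_1)\le1$ and, everywhere,

$$\ell(\ln\ell)^2\le3(\ell\ln\ell-\ell+1).$$

This is possible because the two sides are asymptotic to $(\ell-1)^2$ and $\frac32(\ell-1)^2$. Average the inequality with respect to $P(s)P(x_1|r(s))$ and use $3/\ln2<5$. This gives

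$$\mathbb E\bigl[(\log\ell(S,X_1))^2\bigr]\le5\,I(S;X_1|R).\tag{3}$$

By c), $I(S;X_1)>0$. Let $n=\lceil M/I(S;X_1)\rceil$, and let $(\mathbf S,\mathbf T,\mathbf R,X_1^n,X_2^n)$ consist of $n$ independent copies of $(S,T,R,X_1,X_2)$.

The three Markov chains $T-X_2-X_1$, $S-T-X_1$ and $S-R-X_2$ persist for the copies. So 1) follows from (2) and Lemma 2. Moreover, $M\le I(\mathbf S;X_1^n)\le M+1$, and d) gives $I(\mathbf R;X_1^n)\le\tau(M+1)=\eta$. So 2) follows from Lemma 4.

For 3), we use a likelihood ratio test. Put $J=I(\mathbf S;X_1^n|\mathbf R)\ge M/2$. An action is a word $a$ of length $n$ over the alphabet of $X_1$. Its utility is one if

$$L(\mathbf S,a):=\prod_{j=1}^n\ell(S_j,a_j)\ge2^{J/2},$$

and zero otherwise.

For the action $a=X_1^n$, the variable $\log L$ has mean $J$. By (3), its variance is at most $5J$. By Chebyshev's inequality, this action fails with probability at most $20/J\le\eta$.

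An action $a$ chosen on the basis of $X_2^n$ is independent of $\mathbf S$ given $\mathbf R$. Hence $\mathbb E[L(\mathbf S,a)\mid\mathbf R,a]=1$. By Markov's inequality, it succeeds with probability at most $2^{-J/2}\le2^{-M/4}\le40/M\le\eta$. ∎

If the sources may vary, almost any pair of channels can appear inside a distribution with vanishing unique information.

**Proposition 5.** *Let $\kappa_1,\kappa_2$ be finite channels with a common input alphabet $\mathcal A$, and suppose that all entries of $\kappa_1$ are positive. There are $S,X_1,X_2$ such that the channels $S\to X_i$ restrict to $\kappa_i$ on a copy of $\mathcal A$ in the support of $S$, and $UI_1(S)=0$ in every nonnegative decomposition that satisfies* (LM).

*Proof.* Let $\mathcal Y_1,\mathcal Y_2$ be the output alphabets. Choose $\delta>0$ with $\delta|\mathcal Y_2|<\kappa_1(x|t)/|\mathcal A|$ for all $t,x$. Let $X_2$ take values in the disjoint union of $\mathcal Y_2$ and $\mathcal A\times\mathcal Y_1$. Define the distribution of $(T,X_1,X_2)$ by

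$$P(t,x,y)=\delta\quad(y\in\mathcal Y_2),\qquad P\bigl(t,x,(t,x)\bigr)=\kappa_1(x|t)/|\mathcal A|-\delta|\mathcal Y_2| .$$

The channel $T\to X_1$ is $\kappa_1$. Given $X_2$, the pair $(T,X_1)$ is either uniform on $\mathcal A\times\mathcal Y_1$ or constant. Thus $T-X_2-X_1$.

Let $B$ be a bit that equals one with conditional probability $\kappa_1(x|t)\kappa_2(y|t)$ at the points $(t,x,y)$ with $y\in\mathcal Y_2$, and that equals zero at all other points. Put $S=(T,B)$. Given $S=(t,1)$, the source $X_i$ has distribution $\kappa_i(\cdot|t)$. In particular, $B$ is independent of $X_1$ given $T$. Now apply (2) and Lemma 2. ∎

Suppose that a relation between channels is implied by $UI_1=0$ in such a decomposition, and that it is preserved when input letters are removed. Then it holds for every pair $(\kappa_1,\kappa_2)$ with $\kappa_1$ positive.

## V. Left Monotonicity of Shared and Unique Information

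We now replace the Blackwell property by left monotonicity of the unique information. The next two results hold for any number of sources $X=(X_1,\dots,X_k)$, with $\Omega$, $C$, $E_i$ and $E_C$ defined as before. They do not assume nonnegativity.

**Lemma 6.** *Fix the sources, and let $F$ be a real function of the joint distribution of $(S,X)$. Suppose that $F(S)$ and $I(S;X_1)-F(S)$ are both left monotonic. Then $F$ is continuous in $P_{S|X}$ on each fixed alphabet, and $F(S)$ depends only on $P_{SX_1}$.*

The idea is to move probability between two states of the target without changing $P_{SX_1}$. The increase of $F$ in such a move is at most quadratic in the distance between the two conditional distributions of $X_1$. Passing the probability along $N$ intermediate states therefore costs only $O(1/N)$.

*Proof.* For jointly distributed targets $S,S'$, the two monotonicities give

$$F(S)\le F\bigl((S,S')\bigr)\le F(S')+I(S;X_1|S').\tag{4}$$

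Two targets with the same alphabet and nearby channels can be coupled, given $X$, so that $\Pr(S\ne S')$ is small. Since $I(S;X_1|S')\le H(S|S')$, Fano's inequality and (4), applied in both directions, give continuity. Left monotonicity also implies that $F$ is unchanged by relabelling states or by adding states of probability zero.

*Step 1: a single move.* Represent a target by the list of vectors $a_s=P(s,\cdot)\in\mathbb R_{\ge0}^\Omega$, whose sum is $P$. For a vector $a$, let $\bar a$ be its $X_1$-marginal. For $a\ge0$ with total mass $\|a\|$, put

$$h(a)=\sum_{x_1}\bar a(x_1)\log\frac{\bar a(x_1)}{\|a\|},\qquad h(0)=0 .$$

The function $h$ is positively homogeneous of degree one, and $\sum_sh(a_s)=-H(X_1|S)$.

A *move* replaces two entries $a,b$ of the list by nonnegative entries $a-y,\ b+y$, where $\bar y=0$. Merging the two entries into $a+b$ gives a common coarse-graining of the old and the new target. Merging does not increase $F$, and splitting increases $F$ by at most the gain in $I(S;X_1)$. Hence the move increases $F$ by at most

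$$h(a)+h(b)-h(a+b).\tag{5}$$

This cost depends only on $\bar a$ and $\bar b$, and it is zero if they are proportional.

*Step 2: a move between strictly positive entries does not change $F$.* Consider a list $(p,q,\dots)$ and a vector $z$ with $\bar z=0$. Assume that $p$, $q$, $p+z$ and $q-z$ are strictly positive on $\Omega$. Choose $K>0$ with $|z|\le K\min\{p,q\}$ pointwise. The function $\varphi(t)=h((1-t)q+tp)$ is smooth on $[0,1]$. Let $K'=\max|\varphi''|$.

Fix an integer $N\ge1$. For an integer $m>K(N+1)/2$, put

$$\delta=\frac Km,\quad\theta=\frac{\delta(N+1)}2,\quad y=\frac{(1-\theta)z}{m},\quad c_j=\delta\Bigl(\bigl(1-\tfrac jN\bigr)q+\tfrac jNp\Bigr)\quad(0\le j\le N).$$

Then $\theta<1$, $\sum_jc_j=\theta(p+q)$ and $c_j+y\ge0$. For $0\le i\le m$, the list

$$\Lambda_i=\bigl((1-\theta)p+iy,\ (1-\theta)q-iy,\ c_0,\dots,c_N,\ \dots\bigr)$$

has nonnegative entries with sum $P$, so it represents a target.

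To go from $\Lambda_i$ to $\Lambda_{i+1}$, move $y$ from the second entry to $c_0$. Then move it from $c_j$ to $c_{j+1}$ for $j=0,\dots,N-1$, and finally from $c_N$ to the first entry. By (5), the first and last moves cost nothing. Each of the other $N$ moves costs

$$\delta\Bigl(\varphi\bigl(\tfrac jN\bigr)+\varphi\bigl(\tfrac{j+1}N\bigr)-2\varphi\bigl(\tfrac{2j+1}{2N}\bigr)\Bigr)\le\frac{\delta K'}{N^2}.$$

Summing over all $i$ and $j$ gives $F(\Lambda_m)\le F(\Lambda_0)+KK'/N$.

Now let $m\to\infty$ with $N$ fixed. The alphabet stays fixed, while $\theta$ and all $c_j$ tend to zero. By continuity,

$$F(p+z,q-z,\dots)\le F(p,q,\dots)+KK'/N.$$

Let $N\to\infty$. The same argument applies to the reverse move, so the two values of $F$ are equal.

*Step 3: conclusion.* Consider the lists of $r$ strictly positive vectors with sum $P$ and prescribed marginals $\bar a_1,\dots,\bar a_r$. They form a convex set. If $(b_s)$ in this set is close enough to $(a_s)$, it is reached from $(a_s)$ by moving $b_s-a_s$ from entry $r$ to entry $s$ for each $s<r$, and all entries stay positive on the way. By Step 2, $F$ is locally constant on this set, and hence constant.

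For two arbitrary lists with the same marginals, replace each entry $a$ by $(1-t)a+tP/r$, and let $t\to0$. ∎

**Theorem 4.** *Fix sources $X_1,\dots,X_k$ with common part $C$. Let $SI$ be a real function of the joint distribution of $(S,X)$ that vanishes on constant targets. Suppose that $SI(S)$ and all $k$ differences $I(S;X_i)-SI(S)$ are left monotonic. Then $SI(S)$ depends only on $P_{SC}$, and $SI(S)\le I(S;C)$. If, in addition, $SI(C)=H(C)$, then*

$$SI(S)=I(S;C)\quad\text{for every target }S.$$

*Proof.* Describe $S$ by the functions $g_s=\Pr(S=s|X)$. Replacing every $g_s$ by $E_ig_s$ gives a target with the same marginal $P_{SX_i}$. By Lemma 6, applied to $X_i$, this does not change $SI$. Hence neither does any power of $\Pi=E_k\cdots E_1$.

These powers converge to $E_C$, by the usual argument for alternating projections. Indeed, $\Pi$ fixes $V_C$ and preserves $V_C^\perp$. If $\Pi$ preserves the norm of $g$, then $E_ig=g$ for all $i$, so $g\in V_C$. Since the dimension is finite, $\Pi$ has norm less than one on $V_C^\perp$.

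By continuity, $SI(S)=SI(S^*)$, where $S^*$ is the target described by the functions $E_Cg_s$. Its joint distribution with $X$ is determined by $P_{S^*C}=P_{SC}$ and the Markov chain $S^*-C-X$. Inequality (4) with constant $S'$ gives

$$SI(S)=SI(S^*)\le I(S^*;X_1)=I(S;C).$$

Finally, (4) gives $SI(C)\le SI(S)+I(C;X_1|S)=SI(S)+H(C|S)$. If $SI(C)=H(C)$, this is the reverse inequality. ∎

The Williams–Beer axioms [2] imply $I(S;C)\le SI(S)\le I(S;X_1)$; see [10, Sec. 2.3]. These bounds yield both normalizations in Theorem 4. Conversely, $I_\wedge$ satisfies these axioms [10], and $I(S;X_i)-I_\wedge(S)=I(S;X_i|C)$ is left monotonic. Thus $I_\wedge$ is the only Williams–Beer measure with the monotonicities of Theorem 4.

We return to two sources. In a nonnegative decomposition, monotonicity of just one unique information already fails, and by an arbitrarily large factor.

**Proposition 7.** *Suppose that $(X_1,X_2)$ is not saturable, and let $0<\eta<1$. There are a four-valued target $S$ and a function $A=f(S)$ such that every nonnegative decomposition on the pair with* (LM) *satisfies*

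$$UI_1(A)=I(S;X_1)>0\qquad\text{and}\qquad UI_1(S)\le\eta\,I(S;X_1).$$

*Proof.* Take $u$ and $v=E_1u$ from Lemma 1.2, and choose $\lambda\in(0,1)$ with $\lambda^2>1-\eta$. By Lemma 1.1, there is $w$ with $E_1w=v/\lambda$ and $E_2w=0$. For small $\varepsilon>0$, define $S=(T,A)\in\{\pm1\}^2$ by

$$\Pr(T=t,A=\alpha\,|\,X)=\tfrac14(1+\lambda t\alpha+\varepsilon tu+\varepsilon\alpha w).$$

Summing over $\alpha$ shows that $T-X_2-X_1$. By (2) and (LM), $SI(S)\ge SI(T)=I(T;X_1)$. Summing over $t$ and applying $E_2$ shows that $A$ is independent of $X_2$, so $SI(A)=0$. Applying $E_1$ gives

$$\Pr(T=t,A=\alpha\,|\,X_1)=\tfrac14(1+\lambda t\alpha)(1+\varepsilon\alpha v/\lambda).$$

Hence $T-A-X_1$, and $UI_1(A)=I(A;X_1)=I(S;X_1)>0$. Moreover, $UI_1(S)\le I(A;X_1)-I(T;X_1)$.

Both $T$ and $A$ are uniform, with $P(x_1|t)/P(x_1)=1+\varepsilon tv(x_1)$ and $P(x_1|\alpha)/P(x_1)=1+\varepsilon\alpha v(x_1)/\lambda$. By the expansion (6) in the appendix, $I(T;X_1)/I(A;X_1)\to\lambda^2>1-\eta$ as $\varepsilon\to0$. ∎

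**Corollary 5.** *A pair admits a nonnegative decomposition with left monotonic $SI$ and $UI_1$ if and only if it is saturable. On such a pair, $I_\wedge$ gives the only nonnegative decomposition in which $SI$, $UI_1$ and $UI_2$ are all left monotonic. In particular, no nonnegative decomposition defined for all pairs has left monotonic shared and unique information.*

*Proof.* Necessity follows from Proposition 7, and existence from the proof of Theorem 1.2. A nonnegative decomposition vanishes on constant targets, and it has $SI(C)=H(C)$ by (2). So Theorem 4 gives uniqueness. ∎

This implies the two-source case of [8, Theorem 1]. For $T=f(S)$, the target chain rule and invariance under relabelling express $SI(S)-SI(T)$ as an average of shared informations conditional on $T$. Nonnegativity places this average between $0$ and $I(S;X_i|T)$. These two bounds say that $SI$ and $UI_i$ are left monotonic.

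## VI. Examples

The two global impossibility statements can also be checked on small distributions. For Corollary 2, take the following one and put $T=\mathbf 1\{S=0\}$.

| $s$ | $x_1$ | $x_2$ | probability |
|---|---|---|---|
| 0 | 0 | 1 | 1/8 |
| 0 | 1 | 1 | 1/8 |
| 1 | 0 | 1 | 2/8 |
| 1 | 1 | 1 | 1/8 |
| 2 | 0 | 0 | 2/8 |
| 2 | 1 | 1 | 1/8 |

If $X_2=0$, then $T=0$. If $X_2=1$, then $T=1$ has probability $1/3$ for either value of $X_1$. Thus $T-X_2-X_1$. The probabilities $\Pr(X_1=1|S=s)$ are $1/2$, $1/3$ and $1/3$, so $S-T-X_1$. Nonnegativity and (LM) therefore force $UI_1(S)=0$. Yet $X_1$ distinguishes the states $0$ and $1$, on both of which $X_2$ equals $1$.

For the last statement of Corollary 5, let $A$ and $X_2$ be independent uniform bits. Put $X_1=\mathrm{OR}(A,X_2)$, $T=\mathrm{AND}(A,X_2)$ and $S=(A,T)$. Given $X_2$, and also given $A$, one of $T$ and $X_1$ is constant. The argument of Proposition 7 gives

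$$UI_1(A)=I(A;X_1)\approx0.311,\qquad UI_1(S)\le I(A;X_1)-I(T;X_1)\approx0.189 .$$

This distribution is a well-known counterexample to the Ingleton inequality; see, e.g., [15, Sec. 3.1]. To see the connection, note that nonnegativity and (4) would give

$$I(T;X_1)-I(T;X_1|X_2)\le SI(T)\le SI(A)+I(T;X_1|A)\le I(A;X_2)+I(T;X_1|A)$$

for all $T$ and $A$. The comparison of the outer terms is the Ingleton inequality.

## VII. Conclusions

For nonnegative decompositions with left monotonic shared information, pairs of sources fall into three classes. The table shows which further properties can be attained in each class.

| Pair of sources | Blackwell property | (BP2) or (D) | left monotonic $UI$ |
|---|---|---|---|
| one is a function of the other | yes | yes | yes |
| any other saturable pair | no | yes | yes |
| not saturable | no | no | no |

The last class contains every dependent pair with full support. On this class, the conflict found in [1] cannot be removed by dropping (BP1) or by passing to the less noisy or more capable order. After independent repetition, the advantage of the source without unique information comes arbitrarily close to the largest value possible for utilities in $[0,1]$.

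If left monotonicity is required of the shared information and of both unique informations, the Williams–Beer axioms leave only $I_\wedge$, which ignores all dependence between the sources beyond their common part.

## Appendix: The Counterexamples in Theorem 1

*Proof of Lemma 3.* Put $\rho=\pi/(1-\pi)=(1-\tau)/(1+\tau)$, so that $\pi(1-\rho)=\rho\tau$. By Lemma 1.1, there is $g'$ with $E_1g'=-\rho v$ and $E_2g'=u$. For small $\varepsilon>0$, define $S$ by

$$\Pr(S=0|X)=\pi(1+\varepsilon g),\quad\Pr(S=1|X)=\pi(1+\varepsilon g'),\quad\Pr(S=2|X)=\tau-\pi\varepsilon(g+g').$$

These three functions are positive and sum to one, and a) holds. Both $g$ and $g'$ have mean zero. Applying $E_1$ and $E_2$ gives:

| $s$ | $P(s)$ | $P(x_1\mid s)/P(x_1)$ | $P(x_2\mid s)/P(x_2)$ |
|---|---|---|---|
| 0 | $\pi$ | $1+\varepsilon v$ | $1+\varepsilon u$ |
| 1 | $\pi$ | $1-\rho\varepsilon v$ | $1+\varepsilon u$ |
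| 2 | $\tau$ | $1-\rho\varepsilon v$ | $1-2\pi\varepsilon u/\tau$ |

Statements b) and c), and the convergence as $\varepsilon\to0$, can be read off the table.

For d), Taylor expansion and $\mathbb E[v]=0$ give

$$\psi(t):=\mathbb E\bigl[(1+tv)\log(1+tv)\bigr]=\beta t^2+O(|t|^3),\qquad\beta=\frac{\mathbb E[v^2]}{2\ln2}>0.\tag{6}$$

Averaging the first two rows gives $P(x_1|R=0)/P(x_1)=1+\frac{\rho\tau}{1-\tau}\varepsilon v$. Therefore

$$
\begin{aligned}
I(S;X_1)&=\pi\psi(\varepsilon)+(1-\pi)\psi(-\rho\varepsilon)=\beta\rho\,\varepsilon^2+O(\varepsilon^3),\\
I(R;X_1)&=\tau\psi(-\rho\varepsilon)+(1-\tau)\psi\Bigl(\frac{\rho\tau\varepsilon}{1-\tau}\Bigr)=\beta\frac{\rho^2\tau}{1-\tau}\,\varepsilon^2+O(\varepsilon^3).
\end{aligned}
$$

The ratio $I(R;X_1)/I(S;X_1)$ tends to $\rho\tau/(1-\tau)=\tau/(1+\tau)<\tau$. So d) holds for small $\varepsilon$. ∎
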